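# Scale Selection for Point-Sampled Curves that Cross and Touch

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how accurately the tangents of smooth curves can be estimated from $n$ unordered samples with Gaussian noise of level $\sigma$, when the curves may cross and touch. The answer is governed by one explicit scale. This scale depends on $n$, $\sigma$, the smoothness $\beta$, and the number $m$ of strands that can be close in both position and direction. Transversal crossings do not change it, but tangential contacts do. The theory of finite mixtures suggests that $m$ strands are resolved by moments of order $2m-1$. We show that this is correct for $m\le2$ and false for every $m\ge3$, because ripples too fine to be seen on one strand can conceal the geometry of the others. The relevant order rises through a sequence of regimes to $3\cdot2^{m-2}$. In particular, the sample size needed to reach the noise floor is $\sigma^{-1-3\cdot2^{m-1}(\beta-1)}$ for $m\ge 2$. An estimator with no scale parameter attains these rates and adapts to the local value of $m$.

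**Contents.** 1 Introduction · 2 Curve model · 3 Local moments of a scene · 4 Perturbation bound · 5 Lower bounds · 6 Angular bounds and their behavior · 7 Conclusions · References · Appendices

## 1 Introduction

To estimate the tangent of a curve from scattered points, one must decide how much of the curve to look at. Unnikrishnan, Lalonde, Vandapel and Hebert [14] choose this scale by minimizing a bound on the angular error of local principal component analysis (PCA). Their bound assumes that the neighborhood contains a single strand. Their laser data, however, come from a concertina wire made of two helices that meet repeatedly. Cables, vessels and pen strokes present the same difficulty.

This paper asks what the best scale and the best angular error are for such scenes, over all methods. We assume no separation between strands and no lower bound on the angle at which they meet.

We prove that the optimal error is $h_m^{\beta-1}$ up to logarithmic factors, for an explicit scale $h_m(n,\sigma)$. For curves of bounded curvature ($\beta=2$), the scale is the largest of $1/n$, $\sigma$ and the following terms.

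| Strands in contact | Further terms | $h_m=\sigma$ once $n$ reaches |
|---|---|---|
| 1 | $(\sigma^2/n)^{1/5}$ | $\sigma^{-3}$ |
| 2 | $(\sigma^6/n)^{1/13}$ | $\sigma^{-7}$ |
| 3 | $(\sigma^{10}/n)^{1/21}$ and $(\sigma^{36}/n)^{1/49}$ | $\sigma^{-13}$ |
| $m\ge2$ | equation (3) | $\sigma^{-1-3\cdot2^{m-1}}$ |

The same scale gives the optimal rates for position and for higher derivatives.

### 1.1 Related work

Neighborhood selection for PCA on a single curve or surface is studied in [12, 13, 14]. Aamari and Levrard [2] obtain minimax rates for tangent spaces and curvature under positive reach, a condition that excludes contacts. Aizenbud and Sober [3] treat bounded noise, and Chen, Li and Yao [8] treat Gaussian noise, again for an embedded manifold.

Without a reach condition, the tangent at a prescribed point cannot be estimated uniformly [2]. We therefore estimate the set of all point-tangent pairs. The closest work is that of Aamari and Berenfeld [1], who obtain optimal rates for unions of immersed $C^2$ manifolds from noise-free samples. Arias-Castro, Lerman and Zhang [4] separate surfaces that meet at a positive angle. For noise of fixed level, logarithmic rates for the support are known [7, 9]. To our knowledge, the joint effect of noise and tangential contact has not been determined.

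A cross-section of $m$ strands is a mixture with $m$ components. Heinrich and Kahn [11] showed that the worst-case rate for such a mixture is $n^{-1/(4m-2)}$. Wu and Yang [15] attain it using denoised moments and interpolating polynomials, and the order $2m-1$ also governs super-resolution [5]. We borrow polynomial tests and moment matching from this literature. That noise hides rapid oscillations of a curve is the basis of the lower bounds in [9, 10]. Minimum-distance estimation over a class of sets is classical [16]. Our contribution is the interaction between hidden oscillations and neighboring strands, and the matching bounds that result.

### 1.2 Approach and Paper Outline

1. Section 2 states the model, defines $h_m$, and gives the main theorems.
2. Section 3 defines the estimator. It shows that two scenes fitting the same data nearly agree on local polynomial moments.
3. Section 4 shows that such scenes are geometrically close. It uses a polynomial whose roots follow the neighboring strands, with carefully chosen multiplicities.
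4. Section 5 turns the same multiplicities into pairs of indistinguishable scenes.
5. Section 6 describes the resulting regimes.

## 2 Curve model

Fix a dimension $D\ge2$, a real number $\beta\ge2$ and a large constant $L$. Put $k=\lceil\beta\rceil-1$ and $r_0=1/(100L)$. Our assumptions are as follows.

1. A *scene* $\Gamma$ consists of finitely many closed unit-speed curves $\gamma$ in the ball of radius $L$ about the origin of $\mathbb R^D$, of total length at most $L$. Their derivatives up to order $k$ are bounded by $L$, and $\gamma^{(k)}$ is $(\beta-k)$-Hölder with constant $L$. In particular their curvature is at most $L$. They may intersect and overlap.
2. The scene carries an unknown probability density with respect to arc length, with values in $[1/L,L]$. Write $\mu$ for the resulting law on $\mathbb R^D$.
3. We observe $n$ independent points with law $Q=\mu*\phi_\sigma$, where $\phi_\sigma$ is the $\mathcal N(0,\sigma^2I)$ density. As in [14], the noise level $\sigma\in(0,1]$ is known.

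Given a point $z$ and a direction $t$, consider the parameters $s$ for which $|\gamma(s)-z|\le r_0$ and the tangent line makes an angle at most $r_0$ with $t$. The *contact number* $m_\Gamma(z,t)$ is the least number of parameter arcs of length $3r_0$ that cover them. Let $\mathcal P_m$ be the class of scenes whose contact number is everywhere at most $m$. Thus $\mathcal P_1$ already allows transversal crossings.

For $0\le j\le k$, let $J_j(\Gamma)$ be the set of jets $(\gamma(s),\dots,\gamma^{(j)}(s))$, taken with both orientations. We measure error by the Hausdorff distance $d_H$ between such sets. For $j=1$, a small error means that every true point has an estimated point nearby with nearly the same tangent, and conversely.

### 2.1 The optimal scale

An *$m$-pattern* consists of integers $q\ge1$ and $r\ge0$ with $q+r\le m$, integers $e_1,\dots,e_r\ge3$, and real numbers $1\le u_1\le\dots\le u_r$, such that

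$$
(e_i-1)u_i\le(2q-1)(u_i-1)+\sum_{l<i}e_l(u_i-u_l),\qquad 1\le i\le r. \tag{1}
$$

It describes a core of $q$ strands accompanied by $r$ rippled strands. The $i$th rippled strand cancels $e_i$ moments, and $u_i$ encodes its distance from the core. The *order* and *weight* of the pattern are

$$
N=2q-1+\sum_ie_i,\qquad v=2q-1+\sum_ie_iu_i. \tag{2}
$$

Inequality (1) implies $e_i\le 2q-1+\sum_{l<i}e_l$, so only finitely many orders occur. Let $\mathcal S_m$ be the finite set of pairs $(N,v)$ in which $v$ is the least weight of an $m$-pattern of order $N$. Define

$$
h_m=\max\left\{\frac1n,\ \sigma,\ \max_{(N,v)\in\mathcal S_m}\left(\frac{\sigma^{2N+2\beta(v-N)}}{n}\right)^{1/(2\beta v+1)}\right\}. \tag{3}
$$

The term indexed by $(N,v)$ is the solution $h$ of

$$
nh\,V_{N,v}(h)^2=1,\qquad V_{N,v}(h)=\sigma^{N(\beta-1)}(h/\sigma)^{\beta v}. \tag{4}
$$

### 2.2 Main results

Throughout, $\lambda=\log n$.

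**Theorem 1 (Minimax rates).** Let $m\ge1$ and $L\ge L_0(D,\beta,m)$. There are constants $C,n_0$, depending only on $D,\beta,L,m$, such that for all $n\ge n_0$, $0<\sigma\le1$ and $0\le j\le k$,

$$
\lambda^{-C}h_m^{\beta-j}\ \le\ \inf_{\hat J}\ \sup_{\Gamma\in\mathcal P_m}\mathbb E\,d_H\big(\hat J,J_j(\Gamma)\big)\ \le\ \lambda^{C}h_m^{\beta-j}.
$$

Section 3.1 constructs from the data a set $\mathcal C$ of scenes, without using $m$ or any scale.

**Theorem 2 (Adaptation).** There are $C,n_0$, depending only on $D,\beta,L$, such that for $n\ge n_0$ the following hold with probability at least $1-n^{-2\beta}$.

(a) If $\Gamma\in\mathcal P_m$, any $\hat\Gamma\in\mathcal C$ whose largest contact number is minimal satisfies $d_H(J_j(\hat\Gamma),J_j(\Gamma))\le\lambda^Ch_m^{\beta-j}$ for all $j\le k$.

(b) For every $(z,t)$, let $\hat\Gamma\in\mathcal C$ have minimal contact number at $(z,t)$, and put $m=\max(1,m_\Gamma(z,t))$. Every $j$-jet of either scene whose position and tangent line are within $r_0/2$ of $z$ and $t$ lies within $\lambda^Ch_m^{\beta-j}$ of a $j$-jet of the other.

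The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$, $\sigma$ and the scenes. We always take $n$ large. We fix a function $0\le\chi\le1$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$, with $\|\chi^{(i)}\|_\infty\le(Ci^2)^i$ for $i\ge1$. A Gevrey cutoff of order two has these properties. Its affine rescaling to an interval $I$ is written $\chi_I$.

## 3 Local moments of a scene

### 3.1 The estimator

Let $\mathcal A$ be the class of subsets of $\mathbb R^D$ defined by $2D$ polynomial inequalities of degree at most $k$. It has finite VC dimension. Put

$$
\Delta(Q,Q')=\sup_{E\in\mathcal A}\left|\sqrt{Q(E)}-\sqrt{Q'(E)}\right|.
$$

The relative Vapnik–Chervonenkis inequalities [6, Theorem 5.1] give a constant $C_0(D,\beta)$ such that the empirical law $Q_n$ satisfies $\Delta(Q_n,Q)\le C_0\sqrt{\lambda/n}$ with probability at least $1-n^{-2\beta}$. Define $\mathcal C$ as the set of scenes whose observed law $Q'$ satisfies

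$$
\Delta(Q_n,Q')\le2C_0\sqrt{\lambda/n}.
$$

The upper bounds follow from a deterministic statement.

**Proposition 3.** Suppose that two scenes $\Gamma,\Gamma'$ satisfy $\Delta(Q,Q')\le4C_0\sqrt{\lambda/n}$, and that both have contact number at most $m$ at $(z,t)$. Take a point of $\Gamma$ whose position and tangent line are within $r_0/2$ of $z$ and $t$. Then some point of $\Gamma'$, suitably oriented, has a $j$-jet within $\lambda^Ch_m^{\beta-j}$ of its $j$-jet, for every $j\le k$.

On the event above, the true scene belongs to $\mathcal C$. The scenes selected in Theorem 2 therefore have contact numbers no larger than the true ones, and the theorem follows by applying the proposition in both directions. Its constants can be taken independent of $m$, because contact numbers are bounded in terms of $L$.

The loss is bounded and $n^{-2\beta}\le h_m^\beta$, so the upper bound in Theorem 1 follows too. For a measurable selection, take the first member of $\mathcal C$ in a countable subset of $\mathcal P_m$ whose observed laws are dense in total variation, or a fixed scene if there is none.

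The rest of Sections 3 and 4 proves the proposition.

### 3.2 The local frame

Put $\bar\sigma=\max(\sigma,n^{-\beta})$. The value of $h_m$ is the same for $\sigma$ and $\bar\sigma$, since (3) equals $1/n$ whenever $\sigma\le n^{-\beta}$. For a large constant $A$, set

$$
h=\lambda^Ah_m,\qquad w=\lambda^6\bar\sigma,\qquad \bar w=\max(w,h^\beta),\qquad \varepsilon=\sqrt{h\lambda/n}.
$$

The other constants will not depend on $A$. We may assume $h\le1/\lambda$, since otherwise the proposition is trivial. Then $\bar w=o(h)$.

Place the origin at the given point of $\Gamma$. Use coordinates $(x,y)\in\mathbb R\times\mathbb R^{D-1}$, with the $x$-axis tangent there. A *strand* is a maximal arc of either scene inside $B(0,r_0^2)$ that meets $B(0,2h)$. Its length lies between $r_0^2$ and $3r_0^2$. Hence there are boundedly many strands, and the direction of each varies by at most $0.03r_0$.

Call a strand *flat* if its tangent line is somewhere within $r_0/4$ of the $x$-axis, and *steep* otherwise. Two strands cannot meet the same parameter arc of length $3r_0$, because $|\gamma|^2$ is convex on such an arc. Each scene therefore has at most $m$ flat strands.

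Over $|x|\le r_0^2/2$, a flat strand is a graph $y=f_i(x)$ of bounded $C^\beta$ norm. Let $f_0$ be the strand through the given point. Choose a kernel, equal to $\chi$ times a polynomial, with integral one and vanishing moments of orders $1,\dots,k$. Let $F_i$ be the convolution of $f_i$ with this kernel at scale $w$. On $[-h,h]$,

$$
|F_i-f_i|\lesssim w^\beta,\qquad |F_i^{(l)}|\le w\,(Cl^2/w)^l\quad(l\ge1). \tag{5}
$$

### 3.3 Moments on which the scenes agree

**Lemma 1.** Let $\bar w\le R\lesssim\bar w$, let $\theta\in\mathbb R^{D-1}$ be a unit vector, and let $I\subset[-h,h]$ be an interval with $|I|\gtrsim w$. Attach bounded integers $\alpha_l\ge0$ to the flat strands with $\sup_{[-h,h]}|f_l-f_0|\le R$. Put

$$
g(x,y)=\chi_I(x)\,\chi\!\left(\frac{|y-F_0(x)|^2}{R^2}\right)\prod_l\left(\frac{\theta\cdot(y-F_l(x))}{\bar w}\right)^{\alpha_l}.
$$

Then $\left|\int g\,d(\mu-\mu')\right|\lesssim\varepsilon$.

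*Proof.* We first prove the bound for $Q-Q'$, and then remove the noise.

Let $P$ be the Taylor polynomial of $f_0$ at $0$ of degree $k$. Taylor's formula and the equivalence of norms on polynomials give $|f_l-P|\lesssim\bar w$ and $|f_l'-P'|\lesssim\bar w/h$ on $[-2h,2h]$, for every strand appearing in $g$. The kernel reproduces $P$, so the same bounds hold for $F_l$ on $[-h,h]$.

In the coordinates $(x,u)$ with $u=y-P(x)$, the function $g$ is supported in $I\times[-C\bar w,C\bar w]^{D-1}$, and

$$
|\partial_x\partial_{u_1}\cdots\partial_{u_{D-1}}g|\lesssim|I|^{-1}\bar w^{1-D}.
$$

Integrating this derivative expresses $g$ as a signed mixture, of bounded total mass, of indicators of sub-boxes. In the original coordinates, these sets and all their translates belong to $\mathcal A$ and have diameter $O(h)$.

Any set of diameter $O(h)$ has mass $O(h)$ under $\mu$ and $\mu'$, and hence under $Q$ and $Q'$. For such a set $E\in\mathcal A$, the hypothesis gives $|Q(E)-Q'(E)|\lesssim\varepsilon$. Therefore

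$$
\sup_{a\in\mathbb R^D}\left|\int g(\cdot-a)\,d(Q-Q')\right|\lesssim\varepsilon. \tag{6}
$$

Let $\mathcal K$ have Fourier transform $\chi(\bar\sigma^2|\xi|^2/2)\,e^{\sigma^2|\xi|^2/2}$. Since $\sigma\le\bar\sigma$, scaling gives $\|\mathcal K\|_1\lesssim1$. By (6),

$$
\left|\int g*\mathcal K*\phi_\sigma\,d(\mu-\mu')\right|=\left|\int g*\mathcal K\,d(Q-Q')\right|\lesssim\varepsilon.
$$

Put $\nu=\lceil\lambda\rceil$. By (5) and Lemma 4 in Appendix B, the derivatives of $g$ of order $\nu$ are at most $(C\nu^5/w)^\nu$. Consequently

$$
\|g-g*\mathcal K*\phi_\sigma\|_\infty\le\int_{|\xi|>1/\bar\sigma}|\hat g|\lesssim\bar\sigma^{-D}(C/\lambda)^\nu.
$$

The last expression is smaller than any power of $1/n$, and hence smaller than $\varepsilon$. ■

## 4 Perturbation bound

It suffices to find a flat strand $f$ of $\Gamma'$ with $\sup_{[-h,h]}|f-f_0|\le\lambda h^\beta$. Indeed, Taylor's formula and the equivalence of norms on polynomials then give

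$$
|f^{(j)}(0)-f_0^{(j)}(0)|\lesssim\lambda h^{\beta-j},\qquad j\le k,
$$

and the arc-length jet of order $j$ is a smooth function of the graph jet of order $j$. We suppose that no such strand exists and derive a contradiction.

### 4.1 Choosing a window

Each flat strand of $\Gamma'$ differs from $f_0$ by more than $\lambda h^\beta$ somewhere in $[-h,h]$. There are at most $m$ of them. We can therefore choose a unit vector $\theta$ with

$$
\sup_{[-h,h]}|\theta\cdot(f_i-f_0)|\gtrsim\lambda h^\beta\quad\text{for every flat strand of }\Gamma'. \tag{7}
$$

Apply Lemma 2 in Appendix A to all the functions $f_i-f_0$ and $\theta\cdot(f_i-f_0)$, for the flat strands of both scenes, with error $Ch^\beta$. It gives an interval $I_0\subset[-h,h]$ of length $\asymp h$ on which each of these functions has size at least a constant times its supremum, less $Ch^\beta$.

By Lemma 3, we can now choose $R$ with $\bar w\le R\lesssim\bar w$ so that each flat strand satisfies either $\sup_{[-h,h]}|f_i-f_0|\le R/2$, or $|f_i-f_0|\ge2R$ throughout $I_0$. Call strands of the first kind *inner*.

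A steep strand meets the tube $\{|x|\le h,\ |y-f_0(x)|\le2R\}$ in a set of diameter $O(R)=o(h)$. Shrinking $I_0$ by a constant factor, we may assume that no steep strand meets the tube over $I_0$. Over this interval, the second cutoff in Lemma 1 equals one on inner strands and zero on all others.

If $\Gamma'$ has no inner strand, Lemma 1 with an empty product gives $h\lesssim\varepsilon$. This says $nh\lesssim\lambda$, whereas $nh\ge\lambda^A$. Hence $\Gamma'$ has an inner strand. It follows that $\lambda h^\beta\lesssim\bar w$, so $\bar w=w$.

From now on, indices range over the inner strands, of which there are at most $2m$. Define

$$
y_i=\frac{\theta\cdot f_i}{w},\qquad \bar y_i=\frac{\theta\cdot F_i}{w},\qquad \delta=\frac{h^\beta}{w},\qquad b=C_1w^{\beta-1}.
$$

Choose $C_1\ge 1$ so that $|y_i-\bar y_i|\le b$, and so that every $y_i-y_l$ is within $b$ of a polynomial of degree $k$ on any subinterval of $I_0$ of length $w$. For $A\ge8$ we have $\lambda^3b\le\delta\le1$. Lemma 1 now reads

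$$
\left|\sum_i\pm\int\chi_I(x)\prod_l\big(y_i(x)-\bar y_l(x)\big)^{\alpha_l}p_i(x)\,dx\right|\lesssim\varepsilon, \tag{8}
$$

for $I\subset I_0$ with $|I|\gtrsim w$. The sign is positive for strands of $\Gamma$ and negative for strands of $\Gamma'$. The sampling densities satisfy $p_i\asymp1$.

Put $\delta_i=\sup_{[-h,h]}|y_i-y_0|$. For a large constant $M$, Lemma 3 gives $\eta$ with $\delta\le\eta\lesssim\delta$ such that no $\delta_i$ lies in $(\eta,M\eta]$. Let

$$
H=\{i:\delta_i\le\eta\}.
$$

This group contains strand $0$. By (7), it contains no strand of $\Gamma'$. For $i\in H$ and $l\notin H$, the function $y_i-\bar y_l$ has size $\asymp\delta_l$ on $I_0$, and its sign depends on neither $i$ nor $x$.

### 4.2 Choosing the multiplicities

We will attach an integer $\alpha_l\ge1$ to each $l\notin H$. Write

$$
S=\prod_{l\notin H}\delta_l^{\alpha_l},\qquad \rho_{il}(x)=|y_i(x)-y_l(x)|+b,\qquad G_i(x)=\prod_{l\notin H}\rho_{il}(x)^{\alpha_l}.
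$$

On the strands of $H$, the polynomial $\prod_{l\notin H}(y-\bar y_l)^{\alpha_l}$ has constant sign and size $\asymp S$, and $G_i\asymp S$. On any strand $i$, its size is at most $G_i$.

Say that two strands of different scenes *overlap at* $x\in I_0$ if $\rho_{il}(x)\le\lambda b$. Overlapping strands lie outside $H$ and satisfy $\delta_i\asymp\delta_l$. The multiplicities will make $G_i$ small at every overlap.

Form the bipartite graph of pairs that overlap somewhere. By König's theorem, it has a matching and a vertex cover of the same size $r$, and each matched pair contains exactly one cover vertex. Since strand $0$ is unmatched, $r\le m-1$. The number of unmatched strands outside $H$ is at most

$$
N_0=2(m-r)-1.
$$

Let $d_1\le\dots\le d_r$ be the values of $\delta_l$ at the cover vertices, and put $b'=\lambda^2b$. Successively, let $e_i$ be the least integer $e_i\ge2$ such that

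$$
(d_i/b')^{e_i}>(d_i/\delta)^{N_0}\prod_{l<i}(d_i/d_l)^{e_l}. \tag{9}
$$

These integers are bounded in terms of $m$, because $b'<\delta\le d_1$. Give the $i$th cover vertex multiplicity $e_i-1$, and every other strand outside $H$ multiplicity one.

*Overlaps contribute little.* Suppose that strands $j,j'$ overlap at $x$. One of them is a cover vertex, say the $i$th, so $\alpha_j+\alpha_{j'}\ge e_i$. Consider

$$
G_j(x)/S=\prod_{l\notin H}\big(\rho_{jl}(x)/\delta_l\big)^{\alpha_l}.
$$

For $l=j,j'$, the ratio $\rho_{jl}/\delta_l$ is $O(\lambda b/d_i)$. For any other $l$, it is $O(\max(1,d_i/\delta_l))$. Grouping the matched pairs and using (9), we obtain

$$
\frac{G_j(x)}S\lesssim\left(\frac{\lambda b}{d_i}\right)^{e_i}\left(\frac{d_i}\delta\right)^{N_0}\prod_{l<i}\left(\frac{d_i}{d_l}\right)^{e_l}\le\lambda^{-2}. \tag{10}
$$

*The quantity $S$ is large.* Put $K=\delta/b'>1$ and write $d_i=b'K^{u_i}$. Since $\delta\le1$,

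$$
S\gtrsim\delta^{N_0}\prod_id_i^{e_i}.
$$

If $e_i\ge3$, its minimality in (9) is exactly inequality (1), with $2q-1=N_0$.

Delete each index with $e_i=2$, adding two to $N_0$ each time. This does not decrease the right sides of the remaining inequalities. It preserves the order and does not increase the weight. The result is an $m$-pattern, so $S\gtrsim(b')^NK^v$ for some $(N,v)\in\mathcal S_m$.

We have $b'\ge\bar\sigma^{\beta-1}$ and $K\ge\lambda^{-C}(h/\bar\sigma)^\beta$. Equation (4) at noise level $\bar\sigma$, together with $h=\lambda^Ah_m$, now yields

$$
nhS^2\ge\lambda^{A-C}. \tag{11}
$$

### 4.3 The two tests

We show that

$$
hS\lesssim\varepsilon. \tag{12}
$$

This says $nhS^2\lesssim\lambda$, which contradicts (11) when $A$ is large.

Let $G^*$ be the maximum of $G_i(x)$ over $i\notin H$ and $x\in I_0$. If $G^*\le c_1S$ for a sufficiently small constant $c_1$, then the strands of $H$ dominate the sum in (8) with $I=I_0$. This gives (12).

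Otherwise $G^*=G_j(x^*)>c_1S$ for some $j\notin H$ and $x^*\in I_0$. By (10), strand $j$ has no overlap at $x^*$. We will detect this strand instead, using a much shorter window.

Take an interval $I_1\subset I_0$ of length $w$ containing $x^*$, and put $\rho_l=\sup_{I_1}\rho_{jl}$. Lemma 2 gives $I\subset I_1$, with $|I|\asymp w$, on which $\rho_{jl}\asymp\rho_l$ for every $l$. For a large constant $M'$, Lemma 3 gives $\eta'\in[b,(M')^{2m}b]$ such that no $\rho_l$ lies in $(\eta',M'\eta']$. Let

$$
H'=\{l:\rho_l\le\eta'\}.
$$

This group contains $j$. It contains no strand of the other scene, since such strands have $\rho_l>\lambda b$. It is disjoint from $H$, since $\rho_l\gtrsim\delta$ for $l\in H$.

Consider the polynomial

$$
\Pi(x,y)=(y-\bar y_0(x))\prod_{l\notin H\cup H'}(y-\bar y_l(x))^{\alpha_l}.
$$

Over $I$, on the strands of $H'$, it has constant sign and size comparable to

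$$
S'=\rho_0\prod_{l\notin H\cup H'}\rho_l^{\alpha_l}.
$$

With $\alpha=\sum_{l\in H'}\alpha_l\ge1$, we also have

$$
G^*\le\prod_{l\notin H}\rho_l^{\alpha_l}\le S'(\eta')^\alpha/\rho_0. \tag{13}
$$

Now let $i\notin H'$ and $x\in I$. Then $G_i(x)\lesssim G^*$, including when $i\in H$. Moreover, $\rho_{il}(x)\gtrsim\rho_i$ for $l\in H'$, and $\rho_{i0}(x)\le\rho_i+\rho_0$. Thus

$$
|\Pi(x,y_i(x))|\lesssim G^*\,\frac{\rho_i+\rho_0}{\rho_i^\alpha}
\le S'\left(\frac{\eta'}{\rho_i}\right)^{\alpha}\frac{\rho_i+\rho_0}{\rho_0}
\le S'\left(\frac{\eta'}{\rho_0}+\frac1{M'}\right).
$$

The implied constant does not depend on $M'$, and $\eta'/\rho_0=o(1)$. For $M'$ large, the strands of $H'$ therefore dominate the sum in (8) for the polynomial $\Pi$. Hence $wS'\lesssim\varepsilon$.

Finally, $\eta'\le1$, so (13) gives $S'\gtrsim S\delta/b$. Consequently

$$
\varepsilon\gtrsim wS\,\delta/b\asymp wS\,(h/w)^\beta\ge hS.
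$$

This proves (12), and with it Proposition 3. ■

## 5 Lower bounds

For each term of (3), we construct two scenes whose $n$-sample laws are at total variation distance $o(1)$, and whose sets of $j$-jets are at distance at least $\lambda^{-C}h_m^{\beta-j}$ when that term is the largest. Le Cam's two-point inequality then gives the lower bound in Theorem 1. In this section, constants depend only on $D,\beta,m$.

Fix a smooth simple closed planar curve containing the segment $[-2,2]\times\{0\}$. Every curve below is obtained by replacing this segment with the graph of a function $f$ supported in $[-1,1]$, and possibly translating the whole curve vertically by $o(1)$. Densities are specified with respect to $dx$ over the segment, and with respect to arc length elsewhere.

The functions $f$ will have bounded $C^\beta$ norm and slope $o(1)$. The densities will be $\asymp1$, and each scene will have at most $m$ curves. The scenes therefore belong to $\mathcal P_m$ once $L\ge L_0$.

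We use one observation to separate jets. Suppose that $h=o(1)$ and $|f^{(i)}|\lesssim h^{\beta-i}$ for $1\le i\le k$. The chain rule shows that, for $1\le j\le k$, the vertical component of $\gamma^{(j)}$ is $\pm f^{(j)}+o(h^{\beta-j})$. Two such scenes thus have $j$-jet distance $\gtrsim h^{\beta-j}$ if their largest values of $|f^{(j)}|$ differ by that order.

### 5.1 The terms $1/n$ and $\sigma$

For the first term, take one curve of constant density, with $f=0$ or $f=h^\beta\chi(x/h)$, where $h=1/(n\lambda)$. The single-sample laws differ by $O(h)$ in total variation. The $j$-jet distance is $\gtrsim h^{\beta-j}$.

For the second term, put $\ell=\sigma/\lambda^5$. Take one curve of constant density, with

$$
f=\ell^\beta\chi(x)\cos(2\pi x/\ell)\qquad\text{or}\qquad f=\ell^\beta\chi(x)\cos(4\pi x/\ell).
$$

Apply Lemma 5 in Appendix B, with periods $\ell$ and $\ell/2$, to

$$
\Phi(x,t)=\phi_\sigma\big(\cdot-(x,\ell^\beta\chi(x)\cos2\pi t)\big)-\phi_\sigma\big(\cdot-(x,0)\big).
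$$

Lemma 4 verifies its hypothesis at scale $\sigma$. Both observed laws are within $o(n^{-2})$ of the same law.

For $j\ge1$, the largest $j$th derivatives differ by $\gtrsim\ell^{\beta-j}$. For $j=0$, the graphs differ by $2\ell^\beta$ at $x=\ell/2$ and have slopes $o(1)$. This gives the required separation.

### 5.2 The pattern terms

Suppose that the maximum in (3) is attained by $(N,v)\in\mathcal S_m$, and fix a corresponding pattern. Put $N_0=2q-1$ and $K_*=(h_m/\sigma)^\beta\ge1$. By (4), this pattern minimizes

$$
V_{N,v}(h_m)=(\sigma^{\beta-1}K_*)^{N_0}\prod_i(\sigma^{\beta-1}K_*^{u_i})^{e_i}
$$

over all $m$-patterns, and the minimum is $(nh_m)^{-1/2}\le1$.

Every base in this product is at most one. For $r=0$ this is immediate. For $r\ge1$, the last base is the largest, and if it exceeded one, deleting the last index would give a pattern with a smaller product.

For a large constant $A$, set

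$$
h=h_m/\lambda^A,\qquad \ell=\sigma/\lambda^{A+5},\qquad a=h^\beta,\qquad b=\ell^\beta,
$$

$$
d_i=b(a/b)^{u_i},\qquad S=a^{N_0}\prod_id_i^{e_i}.
$$

Since $a/b=\lambda^{5\beta}K_*$, we can choose $A$ so that

$$
a,\ d_i\le\sigma/\lambda,\qquad S/\sigma^N\le(nh_m)^{-1/2},\qquad \ell\le\min(\sigma,h)/\lambda^5. \tag{14}
$$

*Nodes and weights.* For each $x$, consider the following $N+1$ heights.

- The core nodes are $l\,a\,\chi(x/h)$, for $0\le l\le N_0$.
- The nodes of group $i$ are $M^id_i+lb$, for $0\le l<e_i$, where $M=10(N+1)$.

Give node $z$ the weight

$$
\omega_z(x)=\frac{S\,\chi(x/h)^{N_0}}{\prod_{z'\ne z}(z-z')}.
$$

For a core node, the powers of $\chi$ cancel. Its weight therefore extends to $\chi=0$ and has size $\asymp1$. The signs of the core weights alternate. For a node in group $i$, inequality (1) gives

$$
|\omega_z|\lesssim\left(\frac a{d_i}\right)^{N_0}\left(\frac{d_i}b\right)^{e_i-1}\prod_{l<i}\left(\frac{d_l}{d_i}\right)^{e_l}\le1. \tag{15}
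$$

Viewed as a function of $\chi$, this weight is holomorphic and satisfies the same bound on the complex disc $|\chi|\le2$.

The weights are those of a divided difference. Hence, for every smooth $F$,

$$
\left|\sum_z\omega_z(x)F(z)\right|\le S\,\chi(x/h)^{N_0}\sup_{|y|\le\sigma}|F^{(N)}(y)|. \tag{16}
$$

*The two scenes.* Each core node traces a curve. Put the $q$ curves with positive weight in $\Gamma_+$ and the other $q$ in $\Gamma_-$. Give each the density $|\omega_z|$, continued by a constant away from the segment. Outside $|x|\le h$, the core curves coincide, and their total densities in the two scenes agree by (16).

Each group $i$ is realized by a *single* curve, common to both scenes. Choose a smooth 1-periodic function $\psi_i$ that equals $l$ on some interval, for each $0\le l<e_i$. Let $\zeta_{il}$ be a smooth periodic function of mean one, supported where $\psi_i=l$. Use the graph

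$$
y=M^id_i+b\,\chi(x)\psi_i(x/\ell).
$$

In $\Gamma_-$, give this curve a large constant density $C_2$. In $\Gamma_+$, give it the density

$$
C_2+\sum_l\omega_{il}(x)\,\zeta_{il}(x/\ell),
$$

where $\omega_{il}$ is the weight of the corresponding node. By (15), both densities are $\asymp1$.

*The scenes are indistinguishable.* Let $Q_\pm$ denote the observed densities before normalization. Apply Lemma 5 to

$$
\Phi(x,t)=\omega_{il}(x)\,\zeta_{il}(t)\,\phi_\sigma\big(\cdot-(x,M^id_i+lb)\big).
$$

Its hypothesis holds at scale $\min(\sigma,h)$, by Cauchy's estimates and Lemma 4. We may thus replace every $\zeta_{il}$ by its mean, which gives

$$
Q_+-Q_-=U+E,\qquad \|E\|_1=o(n^{-2}),
$$

$$
U=\int_{-h}^h\sum_z\omega_z(x)\,\phi_\sigma\big(\cdot-(x,z)\big)\,dx.
$$

Since $\int U=0$, the two total masses agree up to $o(n^{-2})$. Both are $\asymp1$.

Let $\varphi$ be the one-dimensional $\mathcal N(0,\sigma^2)$ density, and put $B=\mathbf 1_{[-h,h]}*\varphi$. Omit the common Gaussian factor in the remaining $D-2$ coordinates. Inequality (16) and the presence of a core curve give

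$$
|U(x,y)|\le S\,B(x)\sup_{|z|\le\sigma}|\varphi^{(N)}(y-z)|,\qquad Q_-(x,y)\gtrsim B(x)\inf_{|z|\le\sigma}\varphi(y-z).
$$

Integration yields $\int U^2/Q_-\lesssim hS^2/\sigma^{2N}$. Considering the cases $|E|\le|U|$ and $|E|>|U|$ separately, and using (14), we obtain

$$
\int\frac{(Q_+-Q_-)^2}{Q_++Q_-}\le4\int\frac{U^2}{Q_-}+2\|E\|_1=o(1/n).
$$

After normalization, the squared Hellinger distance is therefore $o(1/n)$. The $n$-sample laws are at total variation distance $o(1)$.

*The jets are separated.* One scene contains the graph $N_0a\chi(x/h)$. The core amplitudes in the other are at most $(N_0-1)a$. The rippled curves lie at height at least $Ma$, and their derivatives of order $1\le j\le k$ are $O(\ell^{\beta-j})=o(h^{\beta-j})$. The $j$-jet distance is thus $\gtrsim h^{\beta-j}$ for every $0\le j\le k$.

This completes the proof of Theorem 1. ■

## 6 Angular bounds and their behavior

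Theorem 1 with $j=1$ gives the optimal tangent error $h_m^{\beta-1}$. Pairs with $N<2m-1$ can be omitted from (3), because for $h\ge\sigma$ they satisfy $V_{N,v}(h)\ge\min(1,V_{2m-1,2m-1}(h))$. Solving (1) gives the remaining pairs for small $m$.

| $m$ | Pairs $(N,v)$ |
|---|---|
| 1 | $(1,1)$ |
| 2 | $(3,3)$ |
| 3 | $(5,5),\ (6,12)$ |
| 4 | $(7,7),\ (8,10),\ (9,15),\ (10,28),\ (11,42),\ (12,84)$ |

We draw four consequences.

1. **Crossings.** The contact number counts only strands with nearly the same direction. Crossings at angles larger than a fixed constant leave the scale unchanged. If $\sigma\le n^{-\beta}$, tangential contacts also leave it unchanged, since $h_m=1/n$ for every $m$.

2. **The mixture term.** The pattern $q=m$, $r=0$ contributes
$$
\left(\sigma^{4m-2}/n\right)^{1/((4m-2)\beta+1)}.
$$
This is the scale obtained by balancing the bias $h^\beta$ against the mixture rate $\sigma(nh)^{-1/(4m-2)}$ of [11]. For $m\le2$ it is the only pattern term needed.

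3. **Failure of the mixture prediction.** For $m\ge3$, take $n=\sigma^{-1-(4m-2)(\beta-1)}$. The mixture term then equals $\sigma$, but every pattern of order $N>2m-1$ gives a polynomially larger scale. For $m=3$ and $\beta=2$, the additional regime is $\sigma^{-19/2}<n<\sigma^{-13}$.

4. **Doubling.** By (1), adding a rippled strand at most doubles the order. Since $e_1\ge3$, rippled strands require $q\ge2$. Hence, for $m\ge2$,
$$
N\le\max_{2\le q\le m}(2q-1)2^{m-q}=3\cdot2^{m-2}.
$$
Equality is attained by starting from $q=2$ and, at each step, taking $e_i$ to be the current order and $u_i$ the current weight. By (4), $h_m=\sigma$ exactly when
$$
n\ge\sigma^{-1-3\cdot2^{m-1}(\beta-1)}.
$$

## 7 Conclusions

For curves that may cross and touch, the optimal scale of analysis is given by (3). One family of inequalities governs both sides of the problem: it selects the root multiplicities of the test polynomial, and it determines how many moments a rippled strand can conceal.

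The result has three limits. The bounds match only up to powers of $\log n$, so they say nothing about the logarithmic rates at fixed $\sigma$. The estimator is defined by a search over scenes, and we do not give an efficient implementation. Finally, the lower bounds use sampling densities that vary between and along strands. The upper bounds also cover sampling that is exactly uniform in arc length, but we do not know whether they are sharp in that case.

# Appendices

## Appendix A Stable windows and gaps

**Lemma 2.** Suppose that boundedly many real or vector functions $g_i$ on an interval $I$ are each within $b$ of a polynomial of degree at most $k$. Then there is a closed subinterval of length at least $c|I|$ on which, for every $i$,

$$
|g_i|+b\ge c\Big(\sup_I|g_i|+b\Big).
$$

*Proof.* For each approximating polynomial, select a coordinate $P_i$ of largest supremum, and ignore those that vanish identically. The $P_i$ have boundedly many complex roots in total. Some subinterval of length $c|I|$ stays at distance $c|I|$ from all their real parts.

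For $x$ in this subinterval, $x'\in I$ and any root $\zeta$, we have $|x-\zeta|\gtrsim|x'-\zeta|$. Multiplying over the roots gives $|P_i(x)|\gtrsim\sup_I|P_i|$. Thus $|g_i(x)|+b\ge c(\sup_I|g_i|-b)$. Combining this with $|g_i(x)|+b\ge b$ proves the claim. ■

**Lemma 3.** Given at most $2m$ numbers, $\eta_0>0$ and $M>1$, there is $\eta\in[\eta_0,M^{2m}\eta_0]$ such that none of the numbers lies in $(\eta,M\eta]$.

*Proof.* The $2m+1$ intervals $(M^i\eta_0,M^{i+1}\eta_0]$, for $0\le i\le2m$, are disjoint. ■

## Appendix B Derivative bounds and averaging

Here $\nu=\lceil\lambda\rceil$.

**Lemma 4.** Let $\Psi$ be a function of boundedly many arguments, with values in a normed space. Suppose that its partial derivatives of order $i\le\nu$ have norm at most $CB^i$, where $B\ge1$. Substitute functions whose derivatives of order $1\le i\le\nu$ are at most $(B')^i$. Then the derivatives of the composition of order $1\le i\le\nu$ have norm at most $(C'\nu BB')^i$.

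*Proof.* Faà di Bruno's formula is a sum over at most $i^i$ set partitions. Each contributes at most $(C')^iB^i(B')^i$. ■

In Lemma 1, we use $B=C\nu^2$ and $B'=C\nu^2/w$. For the weights in Section 5.2, Cauchy's estimates give $B=\nu$, and $B'=C\nu^2/h$. For translates of $\phi_\sigma$, viewed as elements of $L^1$, we may take $B=C\nu/\sigma$, with $B'=C\nu^2$ in Section 5.1.

**Lemma 5.** Let $\Phi(x,t)$ be a smooth function with values in $L^1(\mathbb R^D)$, supported in $|x|\le1$ and 1-periodic in $t$. Suppose that $\|\partial_x^\nu\Phi\|_1\le(C\nu^4/s)^\nu$ for some scale $s>0$. If $\ell\le s/\lambda^5$, then

$$
\left\|\int\Phi(x,x/\ell)\,dx-\int\!\!\int_0^1\Phi(x,t)\,dt\,dx\right\|_1=o(n^{-2}).
$$

*Proof.* Expand $\Phi$ in a Fourier series in $t$, and integrate each nonconstant term by parts $\nu$ times in $x$. The difference has norm at most

$$
2\sum_{l\ne0}\left(\frac{C\nu^4\ell}{2\pi|l|s}\right)^\nu\lesssim(C'/\lambda)^\nu,
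$$

which is smaller than every power of $1/n$. ■
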